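# Minimax Classification and the Growth of Complexity for Class Cover Catch Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the accuracy and the size of the class cover catch digraph classifier when two classes in $\mathbb R^d$ meet along a hypersurface. With no tuning, the greedy classifier has expected error $O(n^{-s/(d-1+s)})$ simultaneously for all boundaries of smoothness $1<s\le2$. This is the minimax rate, with no logarithmic factor, and it is polynomially faster than the worst-case rate of nearest neighbor voting. For $C^2$ boundaries we also prove a law of large numbers for the domination number in every dimension $d\ge2$. Divided by $n^{(d-1)/(d+1)}$, it converges to an integral over the medial axis of the class, which is comparable to an explicit analogue of affine surface area.

**Keywords:** Classification; Class cover; Domination number; Minimax rate; Medial axis.

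## 1. Introduction

We consider two-class problems with training sets $\mathcal X_0,\mathcal X_1\subset\mathbb R^d$ of total size $n$. Priebe, Marchette, DeVinney and Socolinsky (2003) proposed the following rule. Each observation is given the largest ball about it that contains no observation of the other class. The relation "$a$ lies in the ball of $x$" defines a *class cover catch digraph* (*cccd*) on each class. A greedy algorithm selects a dominating set, and the selected balls are used to label new points.

Those authors proved consistency when the class supports are a positive distance apart. Their two main claims were empirical: the rule is more accurate than nearest neighbors, often close to optimal, and the number of balls grows slowly with $n$. We settle the corresponding mathematical questions for classes that meet along a smooth boundary.

Gottlieb, Sharabi and Weiss (2024) study the same rule as a weighted condensing heuristic. They prove consistency for noiseless labels under regularity conditions, and bound the error by the number of prototypes times a logarithm, divided by $n$. The benchmark for smooth boundaries comes from set estimation, where the minimax rate $n^{-s/(d-1+s)}$ is attained by estimators that are given the smoothness class (Korostelev and Tsybakov 1993; Mammen and Tsybakov 1995). For $s=2$ one may use the $r$-convex hull with a suitable $r$ (see Arias-Castro, Pateiro-López and Rodríguez-Casal 2019). Rodríguez-Casal and Saavedra-Nieves (2016) choose $r$ from uniformly distributed data and obtain $(\log n/n)^{2/(d+1)}$. We know of no earlier rate of this kind for the *cccd* classifier.

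The domination number is well understood on the line, where its distribution, a strong law and a central limit theorem are known (Priebe, DeVinney and Marchette 2001; DeVinney and Wierman 2002; Xiang and Wierman 2009). In higher dimensions Ceyhan, Wierman and Xiang (2021) prove a law of large numbers with normalization $n$. That is the scale for overlapping classes, and it does not detect the cost of a boundary. For the greedy algorithm the general guarantee is a factor $O(\log n)$ from optimal (see Manukyan and Ceyhan 2016).

We present two main results. Theorem 1 shows that the unmodified greedy classifier attains the minimax rate for every $1<s\le2$, with $O(n^{(d-1)/(d-1+s)})$ balls. The logarithm that a compression bound would leave is removed by showing that random tie-breaking steers the algorithm away from small balls. Theorem 2 shows that the domination number $\gamma_n$ of a class enclosed by a $C^2$ boundary $\Sigma$ satisfies
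$$\frac{\gamma_n}{n^{(d-1)/(d+1)}}\to\Gamma,\qquad \Gamma\asymp\int_\Sigma\Big[\mu_0^{d-1}\prod_{i=1}^{d-1}\Big(\frac1\rho-\kappa_i\Big)\Big]^{1/(d+1)}.$$
Here $\mu_0$ is the weighted class density, the $\kappa_i$ are the principal curvatures, and $\rho(y)$ is the radius of the largest inscribed ball touching $\Sigma$ at $y$.

Several ideas are borrowed. Long thin Voronoi cells and nearly maximal balls are central to surface reconstruction (Amenta and Bern 1999; Amenta, Choi and Kolluri 2001) and to boundary estimation (Aamari, Aaron and Levrard 2023). The exponent and the integral above have analogues for random polytopes (Bárány 1992; Schütt 1994), and our parabolic rescaling follows Calka, Schreiber and Yukich (2013). The use of subadditivity goes back to Beardwood, Halton and Hammersley (1959).

### 1.1 Notation

Let $d\ge2$ and $k=d-1$. Distances are Euclidean, and $B(x,r)$ is the open ball. The classes occupy disjoint open sets $G_0,G_1$ with a common nonempty compact boundary $\Sigma$ and with union $\mathbb R^d\setminus\Sigma$. The *depth* $t(p)$ is the distance from $p$ to $\Sigma$. Put $\Delta=t$ on $G_0$ and $\Delta=-t$ elsewhere.

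For $1<s\le2$ and $\Lambda\ge2$, let $\mathcal P(s,\Lambda)$ consist of the pairs of distributions $(F_0,F_1)$ for which there are such sets satisfying the following conditions.

**(S)** For each $y\in\Sigma$ there is a unit vector $\nu(y)$ with $|\Delta(p)-\langle p-y,\nu(y)\rangle|\le\Lambda|p-y|^s$ for all $p$.

**(D)** $F_j$ is concentrated on $G_j\cap[0,1]^d$. On the *collar* $\{p\in G_j:t(p)<1/\Lambda\}$ it has a density between $1/\Lambda$ and $\Lambda$.

Every compact $C^{1,s-1}$ boundary satisfies (S) for some $\Lambda$. No regularity is assumed outside the collars.

The sets $\mathcal X_j$ are independent i.i.d. samples from $F_j$, of sizes $n_j\ge n/\Lambda$. The error of a classifier is $L(g)=\sum_j(n_j/n)F_j\{g\ne j\}$. We use the scales
$$\delta=n^{-1/(k+s)},\qquad \epsilon=\delta^s,\qquad m=\delta^{-k}=n\epsilon,\qquad \Theta=(\log n)^{d+5}.$$
Until Section 4, $c$ and $C$ denote positive constants depending only on $d,s,\Lambda$, and $n$ exceeds such a constant.

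A *foot* of $p$ is a nearest point $y\in\Sigma$. Applying (S) along the segment from $y$ to $p$ shows that $p$ lies on the normal line $y+\mathbb R\nu(y)$. We fix a measurable choice of foot and call this line $\ell(p)$. When working with class $j$ we orient $\nu$ into $G_j$. The *coordinates at $y$* of $y+v+q\nu(y)$, where $v\perp\nu(y)$, are $(v,q)$.

Comparing (S) at two points gives $|\nu(y)-\nu(y')|\le C|y-y'|^{s-1}$. Hence, in balls of radius $c$, $\Sigma$ lies in a 1-Lipschitz graph. It follows that for $t\le w\le1$ the set $\Sigma$ has a $w$-net of at most $Cw^{-k}$ points, and
$$\operatorname{vol}\{p:t(p)\le t\}\le Ct,\qquad \operatorname{vol}\{p\in B(z,w):t(p)\le t\}\le Ctw^k.\tag{1}$$

## 2. Class Cover Catch Digraphs

### 2.1 Digraphs

Fix a class $j$. Call its observations *targets*, and those of the other class *enemies*. Let $r(x)$ be the distance from $x$ to the nearest enemy. We say that $x$ *catches* $a$ if $|x-a|<r(x)$. This relation on $\mathcal X_j$ is the digraph $D_j$. The set
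$$V(a)=\{x\in\mathbb R^d:|x-a|<r(x)\}$$
is the Voronoi cell of $a$ among the enemies, so it is convex.

At lateral scale $w$, the boundary leaves room for balls of radius about
$$R_w=w^{2-s}/(8\Lambda).$$

**Lemma 1.** *Let $y,y'\in\Sigma$.*

*(a) If $x$ is within $2R_w$ of both $y$ and $y'$, and within $w$ of both normal lines, then $|y-y'|\le4w$.*

*(b) In coordinates at $y$, let $x=(b,r)$ with $R_w\le r\le2R_w$. Let $a=(v,q)$ satisfy $q\le R_w$ and $2|v|^2+3|b|^2+w^2\le R_wq$. Then $x$ is strictly closer to $a$ than to any point outside $G_j$. In particular $x\in G_j\cap V(a)$.*

*Proof:* (a) Write $x=y+b+r\nu(y)=y'+b'+r'\nu(y')$ and $D=|y-y'|$. Taking the inner product with $y-y'$ and using (S) gives $D^2\le2wD+\frac12w^{2-s}D^s$. If $D\ge w$, the last term is at most $D^2/2$.

(b) Let $e\notin G_j$ and $D=|e-y|$. By (S) and $w^{2-s}D^s\le w^2+D^2$,
$$|x-e|^2-|x-y|^2\ge D^2-2|b|D-\tfrac12w^{2-s}D^s\ge-2|b|^2-\tfrac12w^2.$$
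On the other hand, $|x-a|^2-|x-y|^2\le2|v|^2+|b|^2-R_wq\le-2|b|^2-w^2$. ∎

**Lemma 2.** *Let $a\in G_j$ be a fixed point of depth $t$. Suppose $w\le1$, $r\le R_w/16$ and $8rt\le w^2$. With probability at least $1-C\exp(-cnw^{d+1}/r)$, all of $V(a)\cap B(a,r)$ lies within $w$ of $\ell(a)$.*

*Proof:* We may assume $w<r$. Use coordinates at the foot of $a$, and let $\{b_i\}$ be a $w/4$-net of the sphere $\{|b|=w\}$ with at most $C$ points. The cylinders
$$|v-b_i|\le w/4,\qquad -w^2/(8r)\le q\le-w^2/(16r)$$
lie within $2w$ of the foot. Since $w^2/(16r)\ge8\Lambda w^s$, condition (S) places them in the enemy collar. Each has volume $cw^{d+1}/r$, so with the stated probability each contains an enemy.

If the conclusion fails, convexity gives a point $x\in V(a)\cap B(a,r)$ whose lateral coordinate has $|b|=w$. There is an enemy $e=(v,q)$ with $|v-b|\le w/2$ and $|q-t|\le w^2/(4r)\le w/4$. Then
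$$|x-e|^2-|x-a|^2\le|v-b|^2-w^2+(q-t)^2+2r|q-t|<0,$$
contradicting $x\in V(a)$. ∎

### 2.2 Dominating Sets

A set of targets *dominates* if every target is caught by one of its members. At each step, the greedy algorithm selects a target that catches the largest number of targets not yet caught. Ties are broken uniformly at random. The output is a dominating set $\hat S_j$, whose members we call *prototypes*.

We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1) in the following form. Let $\hat F$ be the empirical measure of $N$ observations from $F$, and let a class of sets have shatter coefficient $\mathbb S$ on $2N$ points. With probability at least $1-\eta$, throughout the class,
$$F\le2\hat F+\frac{C\log(8\mathbb S/\eta)}N,\qquad \hat F\le2F+\frac{C\log(8\mathbb S/\eta)}N.\tag{2}$$
Let $\mathcal E$ be the event that (2) holds with remainder $C\log n/n$, for both samples, on all balls, ellipsoids, circular cylinders and sets $\{p:t(p)\le t\}$. These classes have bounded VC dimension, so we may arrange that $P(\mathcal E^c)\le n^{-3}$. The event $\mathcal E^c$ contributes negligibly to all expectations below.

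**Lemma 3.** *On $\mathcal E$ the following hold.*

*(a) For $\delta\le w\le c$, the targets of depth at least $100\Lambda w^s$ can be caught by $Cw^{-k}$ targets.*

*(b) For $g\ge1$, at most $Cmg^{-k/(k+s)}$ greedy steps catch $g$ or more new targets. In particular $|\hat S_j|\le Cm$.*

*Proof:* (a) Take $c$ so small that $2w\le R_w$ and $400\Lambda w^s\le w$. At each point of a $w$-net of $\Sigma$, consider the cylinder $|b|\le w$, $R_w\le r\le2R_w$. It lies in the target collar by Lemma 1(b). Its volume is at least $c\delta^{2-2s}/n\gg\log n/n$, so it contains a target. Select one from each cylinder.

A target with depth in $[100\Lambda w^s,400\Lambda w^s]$ is within $2w$ of a net point. Its coordinates there satisfy $q\ge96\Lambda w^s$, so $R_wq\ge12w^2$, and Lemma 1(b) shows that it is caught. Repeat with $2w,4w,\dots$ up to $c$, using $Cw^{-k}$ targets in all. The remaining targets have depth at least a constant $c'$. Partition the unit cube into cells of diameter less than $c'$, and select one remaining target from each cell that has one.

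(b) The gains of successive steps are nonincreasing. Just before the first step with gain below $2g$, part (a) and (1) show that at most $Cnw^s+Cgw^{-k}$ targets are uncaught. With $w=\delta g^{1/(k+s)}$ this is $Cmg^{s/(k+s)}$, a bound that is trivial if $w>c$. Thus at most $Cmg^{-k/(k+s)}$ steps have gain in $[g,2g)$. Sum over $g,2g,4g,\dots$. ∎

The natural radius of a prototype near $\Sigma$ is $\delta^{2-s}$. The algorithm never compares radii, but it seldom selects much smaller ones. Let $N(\sigma)$ count the prototypes $x$ of either class with $r(x)\le\sigma\delta^{2-s}$, and put $\theta=s/(d+1)$.

**Lemma 4.** *For $\sigma\ge1/\Theta$ we have $EN(\sigma)\le Cm\sigma^\theta$.*

*Proof:* By Lemma 3 we may assume that $\sigma$ is below a small constant. Treat one class, and put
$$r=\sigma\delta^{2-s},\quad w=\sigma^{1/(d+1)}\delta,\quad R=R_w,\quad t_0=800\Lambda w^s,\quad w_t=\sqrt{Rt/100}=w\sqrt{t/t_0}.$$
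Then $nw^{d+1}=r$, $nt_0=Cm\sigma^\theta$ and $r/R\le C\sigma^\theta$. In particular we may assume $r\le R/800$.

Call a target $a$ of depth $t$ *bad* if $t<t_0$, or if $t_0\le t\le2r$ and $V(a)\cap B(a,r)$ contains a point farther than $w_t$ from $\ell(a)$. By Lemma 2, the second alternative has conditional probability at most $Ce^{-ct/t_0}$ given $a$. By (1), the expected number of bad targets is at most $Cnt_0\le Cm\sigma^\theta$.

Call a target $x$ *small* if $r(x)\le r$. Suppose a small $x$ catches a nonempty set $A$ of targets, none of them bad. Every member of $A$ has depth at most $2r$, and its foot is within $3r$ of $x$. Let $u$ be a shallowest member of $A$, and use coordinates at its foot $y$.

Let $a=(v,q)\in A$ have depth $t$. The point $x$ is within $w_t$ of both $\ell(a)$ and $\ell(u)$. Lemma 1(a) gives $|a-y|\le4w_t+t\le5w_t$. Since $w_t^s\le w^st/t_0$, condition (S) gives $|q-t|\le t/10$. Thus $q\le R$, and for $|b|\le w_{t(u)}$,
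$$2|v|^2+3|b|^2+w^2\le54w_t^2\le Rq.$$
By Lemma 1(b), every point of the cylinder
$$Z=\{(b,r'):|b|\le w_{t(u)},\ R\le r'\le2R\}$$
lies in the target collar and catches all of $A$. In contrast, since $u$ is not bad, every small target that catches $A$ lies in
$$Z'=\{(b,r'):|b|\le w_{t(u)},\ |r'|\le3r\}.$$
Both cylinders have volume at least $cw^kr\gg\log n/n$. On $\mathcal E$, therefore, at most a fraction $Cr/R$ of the targets that catch $A$ are small.

Now condition on the data, on the earlier greedy steps, and on the set $A$ newly caught at the current step. As $|A|$ is the maximal gain, every target that catches $A$ is a maximizer whose newly caught set is exactly $A$. The selected prototype is thus uniform among the targets that catch $A$. If $A$ has no bad member, the prototype is small with probability at most $Cr/R$.

There are at most $Cm$ steps on $\mathcal E$. The sets $A$ of different steps are disjoint, so the steps at which $A$ has a bad member are no more numerous than the bad targets. Adding the two contributions proves the lemma. ∎

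## 3. Classification

### 3.1 Preclassifier

Give each prototype $x$ an open ball about $x$, of radius at most $r(x)$, that contains all the targets caught by $x$. This allows every value $\tau\in(0,1]$ of the radius parameter of Priebe et al. (2003); their robustness parameters $\alpha,\beta$ are zero. Let $C_j$ be the union of the class $j$ balls.

The *preclassifier* returns $j$ on $C_j\setminus C_{1-j}$ and abstains where neither label applies. The classifier $g_{cccd}$ returns the class of a prototype minimizing distance divided by radius. It agrees with the preclassifier whenever the latter decides. Call $z\in G_j$ a *failure* if $z\notin C_j\setminus C_{1-j}$.

We show that a failure is normally caused by a small prototype nearby. Let $z\in G_j$ have depth $t$, and suppose
$$64\Lambda w^s\le t\le w\le c.$$
For $p=(v,q)$ in coordinates at the foot of $z$, put $\tilde p=(v/w,(q-t)/t)$. By (S), the ellipsoid $E=\{|\tilde p|\le1/2\}$ lies in the collar of $G_j$, and $E'=\{|\tilde p-(0,-2)|\le1/2\}$ lies in that of $G_{1-j}$.

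Call $z$ *well sampled* if, in the rescaled coordinates, the observations in $E$ and in $E'$ form $1/100$-nets of these sets. This holds if each of at most $C$ ellipsoids of volume $ctw^k$ is occupied. Hence
$$P(z\text{ is not well sampled})\le Ce^{-cntw^k}.\tag{3}$$

**Lemma 5.** *Let $z$ be well sampled. Every class $1-j$ prototype $x$ whose ball contains $z$ satisfies*
$$\operatorname{dist}(x,\ell(z))\le Cw,\qquad |x-z|\le Cw^2/t,\qquad r(x)\le Cw^2/t.\tag{4}$$
*If $z\notin C_j$, then some class $j$ prototype satisfies (4).*

*Proof:* Let $x-z$ have lateral part $b$ and normal coordinate $h$, and put $\xi=(b/w,ht/w^2)$. Both classes have observations within $3w$ of $z$, so it suffices to show $|\xi|\le C$. We may assume $\xi\neq0$. For $p\in E\cup E'$,
$$|x-p|^2-|x-z|^2=|p-z|^2-2w^2\langle\xi,\tilde p\rangle,\qquad|p-z|^2\le7w^2.$$

For the first claim, choose $p\in\mathcal X_j\cap E$ with $\tilde p$ within $1/100$ of $\xi/(2|\xi|)$. Since $|x-p|>|x-z|$, we get $0.98|\xi|\le7$.

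For the second, choose $a\in\mathcal X_j\cap E$ with $\tilde a$ within $1/100$ of $(0,-1/4)$, and let $x$ be a prototype that catches $a$. Since $z\notin C_j$, we have $|x-a|<|x-z|$, and so $\langle\xi,\tilde a\rangle>0$. Choose $e\in\mathcal X_{1-j}\cap E'$ with $\tilde e$ within $1/100$ of $8\tilde a+\xi/(4|\xi|)$. Then $|x-e|>|x-a|$ gives
$$7\ge2\langle\xi,\tilde e-\tilde a\rangle\ge14\langle\xi,\tilde a\rangle+0.48|\xi|.\qquad∎$$

### 3.2 The Class Cover Catch Digraph Classifier

**Theorem 1.** *For every $d\ge2$, $1<s\le2$ and $\Lambda\ge2$ there is a constant $C$ such that, for all $(F_0,F_1)\in\mathcal P(s,\Lambda)$,*
$$E\,L(g_{cccd})\le Cn^{-s/(d-1+s)},\qquad E\big(|\hat S_0|+|\hat S_1|\big)\le Cn^{(d-1)/(d-1+s)}.$$
*The first bound also holds for the preclassifier, with abstentions counted as errors.*

*Proof:* The size bound follows from Lemma 3. We show that the failures in $G_j$ have expected $F_j$-mass at most $C\epsilon$. Let $\lambda_0$ be a large constant. By (1), the points of depth below $\lambda_0\epsilon$ have mass at most $C\epsilon$.

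*Depths from $\lambda_0\epsilon$ to $\Theta\epsilon$.* Consider the layer $\lambda\epsilon\le t(z)<2\lambda\epsilon$, where $\lambda=2^i\lambda_0\le\Theta$. Choose $w\le\delta$ so that
$$n\lambda\epsilon w^k=\lambda^{\theta/2}.$$
Then $w\ge\delta/\Theta$. As $s>1$, the conditions of Section 3.1 hold throughout the layer. By (3), the points of the layer that are not well sampled have expected mass at most $C\epsilon\lambda\exp(-c\lambda^{\theta/2})$.

Assign each well sampled failure to a prototype $x$ satisfying (4). Since $w^2/t\le w^{2-s}/\lambda$, this prototype is counted by $N(C/\lambda)$. The same inequality lets us apply Lemma 1(a), with $Cw$ in place of $w$, if $\lambda_0$ is large. So the failures assigned to one prototype are within $Cw$ of each other. By (1) they have mass at most $C\lambda\epsilon w^k=C\lambda^{\theta/2}/n$. Lemma 4 now bounds the expected failure mass in the layer by
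$$C\epsilon\big(\lambda\exp(-c\lambda^{\theta/2})+\lambda^{-\theta/2}\big).$$
The sum over $i$ is at most $C\epsilon$.

*Deep points in the wrong cover.* Put $t_1=\Theta\epsilon$. On $\mathcal E$, every point of depth $t_1$ is well sampled for $w=\delta$, because the relevant ellipsoids have volume $c\Theta/n$. A class $1-j$ ball that reaches depth $t_1$ in $G_j$ contains a point of $G_j$ of depth exactly $t_1$. By Lemma 5, its center is counted by $N(C/\Theta)$. By Lemma 4, the expected number of such balls is at most $Cm\Theta^{-\theta}\le Cm/\log n$. They contain no class $j$ observation, so on $\mathcal E$ each has $F_j$-mass at most $C\log n/n$. Their expected total mass is at most $C\epsilon$.

*Deep points outside their own cover.* Take $g=(\log n)^3$ in Lemma 3(b). After at most $J=Cm/\log n$ steps, every target catches fewer than $g$ new targets. By Lemma 3(a), the uncaught targets of depth at least $t_1$ then number at most
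$$Cg\,t_1^{-k/s}=Cmg\,\Theta^{-k/s}\le Cm.$$
Apply (2), with $\eta=1/n$, to the sets obtained by removing at most $J$ balls from $\{p:t(p)\ge t_1\}$. Their shatter coefficient is at most $n^{CJ}$. So the part of this region outside $C_j$ has $F_j$-mass at most $C(m+J\log n)/n\le C\epsilon$, except with probability $2/n$. ∎

### 3.3 Comparison with Other Classifiers

Part (a) below is the classical lower bound (Korostelev and Tsybakov 1993), and part (b) reflects the familiar boundary bias of local voting. We include proofs for our sampling model.

**Proposition 1.** *Let $\Lambda$ be sufficiently large in terms of $d$.*

*(a) Every classifier $g$ has $\sup_{\mathcal P(s,\Lambda)}EL(g)\ge cn^{-s/(d-1+s)}$.*

*(b) There is a pair in $\mathcal P(2,\Lambda)$ for which, when $n_0=n_1$, the nearest neighbor vote with any prescribed number of neighbors has expected error at least $cn^{-1/d}$.*

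*Proof:* (a) Start with a smooth boundary that has a flat piece. On that piece place $\lfloor cm\rfloor$ disjoint smooth bumps of width $\delta$ and height $c\epsilon$, each present or absent. All the resulting boundaries satisfy (S). Let $F_j$ be Lebesgue measure on $G_j\cap[0,1]^d$, with the remaining mass at a fixed deep point of $G_j$.

Each bump has volume $c'/n$, and we can take $c'\le1/2$. Switching one bump changes the law of the training data by at most $1/2$ in total variation. Averaged over configurations, each point of each bump is therefore misclassified with probability at least $1/4$. The average error is at least $cm/n=c\epsilon$.

(b) Let $G_0$ be a ball of small fixed radius $r_0$ at the center of the cube, and let $F_j$ be uniform on $G_j\cap[0,1]^d$. Let $z\in G_1$ have depth at most $t=cn^{-1/d}$. For $r\ge3t$, the set $B(z,r)\cap G_0$ contains a ball of radius $\min(r/3,r_0)$. Hence $F_0(B(z,r))\ge F_1(B(z,r))$ if $r_0$ is small enough.

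We can thus couple the class 0 distances $U_i$ from $z$ with independent copies $U_i'$ of a class 1 distance so that $U_i\le\max(U_i',3t)$. With probability at least $3/4$, all $U_i'$ exceed $3t$. With the distances $U_i'$ and fair tie-breaking, class 0 would win with probability $1/2$. Shortening its distances can only help it. So $z$ is misclassified with probability at least $1/4$, and such $z$ have mass at least $ct$. ∎

## 4. The Domination Number

In this section $\Sigma$ is of class $C^2$ and $s=2$, so $\delta=n^{-1/(d+1)}$ and $m=n^{(d-1)/(d+1)}$. The target region $G_0$ is the bounded one. We assume that $F_0$ has a density $f_0$ that is continuous and positive on $\overline{G_0}$, and that the density $f_1$ of $F_1$ in its collar is continuous up to $\Sigma$. We also assume that $n_j/n$ converges, and put $\mu_j=f_j\lim n_j/n$. Constants may now depend on the distributions. Let $\gamma_n$ be the minimum size of a dominating set of $D_0$.

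### 4.1 The Medial Axis

Let $\nu$ be the inward normal and $K_y=-d\nu_y$ the shape operator, with eigenvalues $\kappa_i(y)$. Put
$$\rho(y)=\max\{r:B(y+r\nu(y),r)\subset G_0\},\qquad P(y)=y+\rho(y)\nu(y),\qquad Q_y(r)=r^{-1}I-K_y.$$
The form $Q_y(\rho(y))$ is positive semidefinite. Call $y$ *focal* if it is singular. Let $M$ be the set of points of $G_0$ that have exactly two feet, neither of them focal. This is the regular part of the medial axis.

Let $x\in M$ have feet $y_\pm$, with normals $\nu_\pm$, tangent spaces $T_\pm$ and common radius $\rho$. Let $d_\pm$ be the distance to a small neighborhood of $y_\pm$ in $\Sigma$. By the inverse function theorem, near the segment $[y_\pm,x]$ this distance is attained at a unique point $\pi_\pm$, and $\pi_\pm$ is a $C^1$ map.

Near $x$ we have $M=\{d_+=d_-\}$, a hypersurface with tangent space $T=(\nu_+-\nu_-)^\perp$. The restrictions of $\pi_\pm$ to $M$ are local diffeomorphisms inverse to $P$, with derivatives
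$$J_\pm=(I-\rho K_{y_\pm})^{-1}\operatorname{proj}_{T_\pm}:T\to T_\pm.$$
Extend $P$ to $G_0$ by giving each point the value at its foot. A point with several feet is mapped to itself. Near $[y_\pm,x]$ this map is continuous, and it is $C^1$ up to $M$ from each side, so it is Lipschitz there. We also record the identity
$$|y_++r\nu_+-y_-|^2-r^2=(1-r/\rho)\,|y_+-y_-|^2.\tag{5}$$

**Lemma 6.** *The focal set is compact, and $P(y)\in M$ for almost every nonfocal $y$.*

*Proof:* We use a two-point function, as in Andrews (2012). For distinct $y,y'\in\Sigma$ put $\iota=(y'-y)/|y'-y|^2$ and $\phi(y,y')=2\langle\iota,\nu(y)\rangle$. Then
$$|P(y)-y'|^2-\rho(y)^2=|y'-y|^2\big(1-\rho(y)\phi(y,y')\big),\tag{6}$$
and $1/\rho(y)=\sup_{y'}\phi(y,y')$ is lower semicontinuous. As $y,y'\to y_0$, the upper limit of $\phi$ is at most $\max_i\kappa_i(y_0)$. Near a nonfocal $y_0$, the supremum may therefore be restricted to $y'$ outside a fixed neighborhood of $y_0$. So the nonfocal set is open, $1/\rho$ is locally Lipschitz on it, and the supremum is attained there. By (6), the maximizers are the other feet of $P(y)$.

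Direct differentiation gives $\nabla_y\phi=2(\phi I-K_y)\iota^\top$, where $\iota^\top$ is the tangential part of $\iota$ at $y$. At a nonfocal point where $1/\rho$ is differentiable, its gradient thus determines $\iota^\top$ at a maximizer. The normal part of $\iota$ is $1/(2\rho)$, so the maximizer is unique. By Rademacher's theorem this holds at almost every nonfocal $y$.

Now consider pairs at which $\phi I-K_y$ is invertible and $\nabla_{y'}\phi=0$. At such a pair, the derivative $d\iota$ in $y'$ maps $T_{y'}\Sigma$ injectively into $T_y\Sigma$. The mixed derivative of $\phi$ is $2(\phi I-K_y)\,d\iota$, which is invertible. These pairs therefore form a $k$-dimensional $C^1$ manifold. Degenerate critical points of $\phi(y,\cdot)$ are critical points of its projection $(y,y')\mapsto y$. By Sard's theorem, the maximizer is nondegenerate for almost every nonfocal $y$. By (6), this says that the second foot is not focal. ∎

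### 4.2 A Limiting Cover Problem

One ball can serve two distant parts of $\Sigma$ if its center is within $O(\delta^2)$ of $M$. About $n\delta^2=m$ targets are so placed, which is the order of the cover itself. The limit must therefore retain both parts of the boundary, together with these centers.

Fix $x\in M$. Call the spaces $T_\pm\times\mathbb R$ the two *sheets*, and take five independent homogeneous Poisson processes:

- *targets* on $T_\pm\times(-\infty,0)$, with intensities $\mu_0(y_\pm)$;
- *enemies* on $T_\pm\times(0,\infty)$, with intensities $\mu_1(y_\pm)$;
- *centers* on $T\times\mathbb R$, with intensity $\mu_0(x)/|\nu_+-\nu_-|$.

For $0<r\le\rho$ and $\zeta\in T_\pm$ put
$$\Phi^\pm_{r,\zeta}(v,h)=h+\tfrac12\langle Q_{y_\pm}(r)(v-\zeta),v-\zeta\rangle.$$
A finite set $A$ of targets on one sheet is *catchable* if, for some $r$ and $\zeta$, the maximum of $\Phi^\pm_{r,\zeta}$ over $A$ is less than its minimum over the enemies of that sheet.

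A center $(b,\omega)$ defines a function equal to $\Phi^+_{\rho,J_+b}+\omega$ on the $+$ sheet and to $\Phi^-_{\rho,J_-b}$ on the $-$ sheet. A finite set of targets meeting both sheets is *catchable* if, for some center, the maximum of this function over the set is less than its minimum over all enemies. Singletons are catchable, as are subsets of catchable sets.

For $H>0$ and bounded $U\subset T$, let $N_H(U)$ be the least number of catchable sets that cover the targets $(v,h)$ with $v\in J_\pm U$ and $h\ge-H$. The function $U\mapsto EN_H(U)$ is finite, monotone, subadditive and translation invariant. Tiling by translates shows that, for every parallelepiped $U$,
$$\lim_{L\to\infty}\frac{EN_H(LU)}{\operatorname{vol}(LU)}=\inf_{U'}\frac{EN_H(U')}{\operatorname{vol}(U')}=:\Psi_H(x),\tag{7}$$
where the infimum is over parallelepipeds. Let $\Psi=\lim_{H\to\infty}\Psi_H$, an increasing limit, and put
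$$\Gamma=\int_M\Psi(x)\,dx,\qquad\mathcal A=\int_\Sigma\big[\mu_0(y)^{d-1}\det Q_y(\rho(y))\big]^{1/(d+1)}dy.$$

**Theorem 2.** *Under the assumptions of this section,*
$$\gamma_n/n^{(d-1)/(d+1)}\to\Gamma\quad\text{in }L^1.$$
*Moreover $c_*\mathcal A\le\Gamma\le C_*\mathcal A$, where $C_*$ depends only on $d$, and $c_*>0$ only on $d$ and $\min_\Sigma\mu_1/\mu_0$. In particular, $\Gamma>0$ if and only if some point of $\Sigma$ is not focal.*

### 4.3 Convergence

Fix $H$, and call a point of $G_0$ *shallow* if its depth is at most $H\delta^2$. For $M'\subset M$, let $\gamma_H(M')$ be the least number of targets needed to catch all shallow targets $u$ with $P(u)\in M'$. We first show that this problem is local on $M$, and then identify its local limit.

**Lemma 7.** *Let $M'\subset M$ be compact and let $S\ge1+H$ be fixed. Uniformly over shallow points $u$ with $P(u)\in M'$, with probability at least $1-Ce^{-cS}-o(1)$,*
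$$|P(x')-P(u)|\le CS\delta\quad\text{for all }x'\in V(u)\cap G_0.\tag{8}$$
*The constants may depend on $M'$ but not on $S$.*

*Proof:* Let $P(u)$ have feet $y_\pm$, with $y_+$ the foot of $u$. Apply Lemma 2 with $w=S\delta$ and $r=1/(128\Lambda)$. Since $V(u)$ is convex and $G_0$ is bounded, every $x'\in V(u)\cap G_0$ then has coordinates $(b,q)$ at $y_+$ with $|b|\le CS\delta$.

With probability $1-o(1)$ there are enemies $e_\pm$ within $\delta/2$ of $y_\pm-\delta\nu_\pm$. The inequality $|x'-u|<|x'-e_+|$ gives $q\ge-CS\delta$. The inequality $|x'-u|<|x'-e_-|$, together with (5), gives $q\le\rho+CS\delta$. Thus $x'$ is within $CS\delta$ of the segment $[y_+,P(u)]$. The map $P$ is constant on this segment and Lipschitz near it, uniformly over $M'$. ∎

**Lemma 8.** *Let $\chi$ be a chart of $M$, fix $L$, and put $Z_n(p)=\gamma_H(\chi(p+L\delta[0,1)^k))$. Then $Z_n(p)$ converges in distribution to the variable $N_H(L\,d\chi_p[0,1)^k)$ of the model at $x=\chi(p)$. At two distinct points the convergence is joint and the limits are independent.*

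*Proof:* Give a point near $y_\pm$ the coordinates $(v,h)$ when it equals
$$y_\pm+\delta v-\delta^2\big(h-\tfrac12\langle K_{y_\pm}v,v\rangle\big)\nu_\pm,\qquad v\in T_\pm.$$
On bounded sets of coordinates, $\Sigma$ is given by $h=o(1)$. A target with bounded coordinates has depth $\delta^2(-h+o(1))$, and its image under $P$ is $x+\delta J_\pm^{-1}v+o(\delta)$. Give a point $x'$ near $x$ the coordinates
$$b=\operatorname{proj}_T(x'-x)/\delta,\qquad\omega=(d_+(x')-d_-(x'))/\delta^2.$$

Since $n\delta^{k+2}=1$, the samples in these coordinates converge in distribution to the five Poisson processes. Distinct points of $M$ have distinct feet, and so give independent limits. By Skorokhod's representation we may assume almost sure convergence, point by point, on bounded sets.

We need one more almost sure property. For a box $O\subset T_\pm\times(0,\rho)$, the set $\{y_\pm+\delta\beta+r\nu_\pm:(\beta,r)\in O\}$ contains no target with probability at most $\exp(-c_O/\delta^2)$. By the Borel–Cantelli lemma, each rational box is eventually occupied.

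The targets that define $Z_n(p)$ converge to the finitely many that define $N_H$. It suffices to show that each subset $A$ of them with $|A|\ge2$ is, for all large $n$, caught by some target exactly when its limit is catchable.

Let $x'=y_\pm+\delta\beta+r\nu_\pm$ with $\beta\in T_\pm$, and let $a$ have bounded coordinates $(v,h)$ on the same sheet. Then, uniformly in $\beta$ and $r$,
$$|x'-a|^2=r^2+\delta^2\big\{|v-\beta|^2+2rh-r\langle K_{y_\pm}v,v\rangle\big\}+O(\delta^4).\tag{9}$$
Suppose $(\beta,r)\to(\beta_*,r_*)$ with $0<r_*\le\rho$, and put $\zeta=(I-r_*K_{y_\pm})^{-1}\beta_*$. The expression in braces tends to $2r_*\Phi^\pm_{r_*,\zeta}(v,h)$ plus a term free of $(v,h)$. Also $\pi_\pm(x')$ has coordinates tending to $(\zeta,0)$. Hence
$$|x'-a|=d_\pm(x')+\delta^2\Phi^\pm_{r_*,\zeta}(v,h)+o(\delta^2).\tag{10}$$
If the center coordinates of $x'$ tend to $(b,\omega)$, then (10) applies on both sheets, with $r_*=\rho$ and $\zeta=J_\pm b$.

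*Catchable sets are caught.* If $A$ lies on one sheet, its defining strict inequality persists on a closed rational box of pairs $(\beta,r)$ with $0<r<\rho$. Let $x'$ be a target from that box. If $A$ meets both sheets, let $x'$ be the target that converges to the relevant center. By (10), $A$ is eventually closer to $x'$ than are the enemies in any bounded set of coordinates.

No other enemy can interfere. Suppose an enemy is within $t(x')+O(\delta^2)$ of $x'$. The segment from $x'$ to it meets $\Sigma$ at a point $y$ within $O(\delta^2)$ of the enemy. The minima of the distance from $x'$ at $\pi_\pm(x')$ are nondegenerate, so $y$ is within $O(\delta)$ of $y_+$ or $y_-$. When $r$ stays below $\rho$, only the sheet of $A$ is possible. Thus the enemy has bounded coordinates.

*Caught sets are catchable.* Suppose $x'$ catches $A$ along a subsequence, and let $u\in A$ lie on the $+$ sheet, say. Write $x'=y_++\delta\beta+r\nu_+$; here $r$ is bounded. Choose finitely many enemies whose $v$-coordinates contain $v_u$ in the interior of their convex hull. Comparing $u$ with these enemies in (9) shows that $\beta$ is bounded. Pass to a subsequence on which $(\beta,r)\to(\beta_*,r_*)$.

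In the limit, the expression in braces in (9) is no larger at $u$ than at any enemy of the sheet. Over every open set of $v$ there are enemies with arbitrarily large $h$. This excludes $r_*<0$. If $r_*=0$, it forces every member of $A$ on this sheet to have $v=\beta_*$. In that case also $r(x')\to0$, so $A$ misses the other sheet, contradicting $|A|\ge2$. Comparison with an enemy on the other sheet, using (5), gives $r_*\le\rho$.

If $A$ lies on one sheet, (10) now shows that
$$\sup_{r,\zeta}\Big(\min_{\text{enemies}}\Phi^+_{r,\zeta}-\max_A\Phi^+_{r,\zeta}\Big)\ge0.$$
Raising all the heights in $A$ by the same amount lowers this supremum by that amount. Given the enemies, the target positions have a density, so almost surely the supremum is not zero. Hence $A$ is catchable.

If $A$ meets both sheets, compare a member of $A$ on each sheet with an enemy on the other. By (5), $r=\rho+O(\delta)$, so $x'=x+O(\delta)$. By (10), $d_+(x')-d_-(x')=O(\delta^2)$. The center coordinates of $x'$ are thus bounded, and along a subsequence they converge to a Poisson center. By (10), the defining inequality holds for this center with $\le$. Equality has probability zero, so $A$ is catchable. ∎

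*Proof of Theorem 2:* There are four steps.

*Step 1: compact parts of $M$.* Let $M'$ be a finite disjoint union of images $\chi_i(I_i)$ of closed cubes under charts. Tile $\mathbb R^k$ by cubes of side $L\delta$, and add up $Z_n(p)$ over the tile corners $p\in I_i$ and over $i$. We compare this sum with $\gamma_H(M')$. Removing one target from the set to be caught changes either quantity by at most one.

Remove the shallow targets $u$ for which $P(u)$ lies in the symmetric difference of $M'$ and the union of the tiles. Remove also those that violate (8), and those for which $P(u)$ is within $2CS\delta$ of another tile. By Lemma 7, applied to a compact neighborhood of $M'$ in $M$, the expected number removed is at most $C'm(e^{-cS}+S/L+o(1))$. Here $C'$ depends on $M'$ and $H$.

By (8), no target catches remaining targets from two different tiles. So the two quantities agree after the removal. Averaging over translates of the tiling gives
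$$\limsup_nE\Big|\frac{\gamma_H(M')}m-L^{-k}\sum_i\int_{I_i}Z_n(p)\,dp\Big|\le C'(e^{-cS}+S/L).$$

Each $Z_n(p)$ is at most a binomial variable with bounded mean, so all its moments are bounded. By Lemma 8 and dominated convergence, the integrals converge in $L^2$ to the integrals of the limiting means. Let $L\to\infty$, using (7) and bounded convergence, and then let $S\to\infty$. We obtain
$$\gamma_H(M')/m\to\int_{M'}\Psi_H\quad\text{in }L^1.\tag{11}$$

*Step 2: focal points.* We show that the shallow targets with focal feet can be caught by $o(m)$ targets in expectation. Fix small $\eta,\vartheta>0$. The targets of depth below $\eta\delta^2$ catch themselves, and their expected number is at most $C\eta m$.

Let $y_0$ be focal and $r_0=(1-\vartheta)\rho(y_0)$. The form $Q=Q_{y_0}(r_0)$ is positive definite, and $\det Q\le C\vartheta$ uniformly in $y_0$. The point $y_0+r_0\nu(y_0)$ has a unique foot, which is a nondegenerate minimum of the distance. So for $(y,r)$ in a small neighborhood of $(y_0,r_0)$, the ball $B(y+r\nu(y),r)$ lies in $G_0$.

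Apply the expansion (9) at $y$ with $\beta=0$. For large $n$, this ball contains every point of $G_0$ with depth in $[\eta\delta^2,H\delta^2]$ whose foot $y'$ is near $y_0$ and satisfies $\langle Qv,v\rangle\le\eta\delta^2$. Here $v$ is the projection of $y'-y$ on $T_{y_0}\Sigma$.

We can therefore cut a neighborhood of $y_0$ into cells of diameter $O(\delta)$ and area at least $c\eta^{k/2}\vartheta^{-1/2}\delta^k$ with the following property. Any target $y+r\nu(y)$, with $y$ in the cell and $r$ near $r_0$, catches all the remaining shallow targets whose feet are in the cell. Such a target exists except with probability exponentially small in $\delta^{-2}$.

Cover the compact focal set by finitely many of these neighborhoods, with boundaries of area zero, and make them disjoint. The expected total cost is at most $(C\eta+C\eta^{-k/2}\vartheta^{1/2}+o(1))m$. Let $\vartheta\to0$ and then $\eta\to0$.

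*Step 3: the limit.* Clearly $\gamma_n\ge\gamma_H(M')$. For $H\ge100\Lambda$, Lemma 3(a) catches the targets that are not shallow at a cost of $CH^{-k/2}m$. Together with Step 2, this gives
$$\limsup_n\frac{E[\gamma_n-\gamma_H(M')]}m\le CH^{-k/2}+CH\operatorname{area}\{y\text{ nonfocal}:P(y)\notin M'\}.$$
Let $M'$ increase to $M$, up to a null set. The area tends to zero by Lemma 6. By (11),
$$\limsup_nE\Big|\frac{\gamma_n}m-\int_M\Psi_H\Big|\le CH^{-k/2}.$$
The integrals are bounded in $H$ because $E\gamma_n\le Cm$. Letting $H\to\infty$ proves the convergence.

*Step 4: comparison with $\mathcal A$.* Let $\alpha(y)$ be the integrand of $\mathcal A$, which vanishes at focal points. By Lemma 6 and a change of variables,
$$\mathcal A=\int_M\sum_\pm\alpha(y_\pm)\,|\det J_\pm|\,dx.$$
Covering both sheets costs at least the larger of the two separate costs, and at most their sum. So it suffices to show that covering one sheet costs between $c\alpha(y)$ and $C\alpha(y)$ per unit area of $T_y\Sigma$, for large $H$.

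Transform $v$ linearly and rescale $h$ so that the target intensity is 1 and $\Phi_{\rho,\zeta}$ is proportional to $h+|v-\zeta|^2$. Areas are multiplied by $c_d\alpha(y)$, and the enemy intensity becomes $\mu_1(y)/\mu_0(y)$. We must now bound the cost per unit area above and below by constants.

For the upper bound, finite sets of targets below the graph of $-|v-\zeta|^2$ are catchable. Letting $\zeta$ range over a lattice of covering radius less than 1 covers all targets with $h\le-1$. The others have density 1 and can be covered singly.

For the lower bound, put $l=k^2+k$. Consider $l+1$ targets with heights above $-1$ and lateral positions $0,v_1,\dots,v_l$. Let $D$ be the diameter of these positions, and let $W$ be the largest absolute determinant formed by $k$ of the $v_i$. Their convex hull has volume at least $W/k!$.

If the targets are catchable, they lie below the graph of a quadratic $\psi$ that has no enemy below it. Since $Q_y(r)\ge Q_y(\rho)$, the Hessian of $\psi$ is at most $-2I$. Thus $\psi\ge D^2/4-1$ at the midpoint of a diameter. By concavity, $\psi\ge D^2/8-1$ on the convex hull contracted by one half about that midpoint. For $D\ge4$, the probability of being catchable is therefore at most $\exp(-cWD^2)$.

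Suppose $v_1,\dots,v_k$ attain $W$. By Cramer's rule, each remaining $v_i$ lies in a parallelepiped of volume $2^kW$. Put $D_0=\max(4,|v_1|,\dots,|v_k|)$. Integrating over the remaining $v_i$ gives at most
$$CW^{k^2}\exp(-cWD_0^2)\le CD_0^{-2k^2},$$
which is integrable over $(v_1,\dots,v_k)\in\mathbb R^{k^2}$. The tuples with $D<4$ have finite measure.

By the Mecke formula, among the targets with $h>-\eta$, where $\eta\le1$, the expected number of catchable $(l+1)$-tuples per unit area is at most $C\eta^{l+1}$. Delete one target from each such tuple. For a small constant $\eta$, at least $\eta/2$ targets per unit area remain in expectation, and a catchable set contains at most $l$ of them. This proves the lower bound.

Finally, the nonfocal set is open and $\alpha>0$ on it. So $\mathcal A>0$ exactly when that set is nonempty. ∎

### 4.4 Example

Let $F_0$ be uniform on an ellipse with semi-axes $a>b$. At $(a\cos\varphi,b\sin\varphi)$ put $N=(a^2\sin^2\varphi+b^2\cos^2\varphi)^{1/2}$. Then $\kappa=ab/N^3$, $\rho=bN/a$, and arc length is $N\,d\varphi$. For equal class proportions,
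$$\mathcal A=\Big(\frac{a^2/b^2-1}{2\pi}\Big)^{1/3}\int_0^{2\pi}|\sin\varphi|^{2/3}\,d\varphi.$$
So an ellipse needs about $\Gamma n^{1/3}$ balls with $\Gamma>0$, while a disc needs $o(n^{1/3})$.

## 5. Discussion

The class cover rule reaches second-order accuracy from the distance matrix alone, with no bandwidth, tangent estimate or validation sample. Whenever $\Sigma$ has a nonfocal point, Lemma 3 and Theorem 2 also show that the greedy dominating set is within a constant factor of the minimum, with probability tending to one.

Priebe et al. (2003) observed roughly logarithmic growth in the number of balls on a high-dimensional data set. Theorem 2 shows that such growth cannot persist when the classes meet along a $C^2$ boundary with a nonfocal point. The cost is then polynomial, and its size depends on how far the maximal inscribed balls are from osculating the boundary.

Our results concern classes that do not overlap, and the constants depend on the dimension. The proof of Theorem 1 uses uniform tie-breaking, and we make no claim for other tie rules. Theorem 2 concerns the enclosed class and does not give $\Psi$ in closed form. The order of $\gamma_n$ when every boundary point is focal, and its fluctuations in general, remain open.
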